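\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\mom}{\widehat\mu_{\mathrm{MoM}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{On a Simple Proof that Median-of-Means is Optimal\\
under Adversarial Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Median-of-Means (MoM) estimates the mean of a heavy-tailed distribution
accurately even after an adversary has rewritten part of the data. De Juan and
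Mazuelas showed that its error has the minimax order, both for finite variance
and for a finite absolute $(1+r)$-th moment. The usual proofs of such bounds have
two probabilistic stages: a tail bound for each block, and then a binomial tail
bound for the number of bad blocks. This paper gives a proof with one stage. The
error is bounded deterministically by a product of independent factors, and
Markov's inequality is applied once, to that product. The proof covers the same
estimator and the full range of parameters. It also gives the exact order of the
leading constant, which is smaller than the published one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Median-of-Means (MoM) estimator splits a sample into blocks, averages each
block, and returns the median of the averages \cite{nemirovsky,jerrum}. For
i.i.d.\ samples, its error has the optimal order under weak moment assumptions
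\cite{bubeck,devroye,survey}.

Under adversarial contamination, a fraction $\alpha$ of the $n$ samples is
replaced by an adversary who has seen all of them. The main result of de Juan and
Mazuelas \cite[Thms.~3.2 and~3.3]{source} is that MoM remains optimal in this
setting. If the distribution has a finite absolute $(1+r)$-th moment with
$r\in(0,1]$, and $\alpha\le0.4$, then with probability at least $1-\delta$ the
error is at most of order
\[
\left(\frac{\log(2/\delta)}{n}\right)^{\frac{r}{1+r}}+\alpha^{\frac{r}{1+r}} .
\]
They allow as few as $\gamma\alpha n$ blocks, with $\gamma$ arbitrarily close to
$2$, and they quantify the leading constant in terms of $\eta=1/2-1/\gamma$.
Their proof compares MoM with two order statistics of the clean block means. It
then passes to population quantiles by Hoeffding's inequality \cite{hoeffding},
bounds these quantiles by moments, and treats two ranges of $\delta$ separately.

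The simplest earlier argument that we know of is the classical threshold
argument \cite{bubeck,survey}, versions of which are used with outliers in
\cite{monk,laforgue,lovas}. It adapts to the present setting as follows. By
Markov's inequality, one picks a threshold that the error of a clean block
exceeds with probability at most $\eta/4$. The error of MoM exceeds it only if
at least $\eta k$ of the $k$ clean blocks do, and Hoeffding's inequality bounds
this binomial tail. A union bound over subsets of blocks can replace Hoeffding's
inequality \cite{devroye,shibukawa}. One then needs an estimate such as
$\binom{k}{s}\le(ek/s)^s$, because the bound $2^k$ leads to a constant that is
exponential in $1/\eta$. Table~\ref{tab:summary} lists the steps of each route.

\begin{table}[ht]
\centering
\caption{Steps that lead from a moment of one block mean to the error bound. All
four routes also use the fact that half of the block means lie on each side of
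their median.}
\label{tab:summary}
\medskip
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
Route & Auxiliary object & For each block & Across blocks\\
\midrule
Quantiles \cite{source} & quantile function & Markov & Hoeffding, on each side\\
Threshold \cite{bubeck,survey} & binomial count & Markov & Hoeffding\\
Subsets \cite{devroye,shibukawa} & binomial count & Markov &
  union bound, estimate of $\binom{k}{s}$\\
Product [this paper] & product \eqref{eq:product} & none & Markov, $1+x\le e^x$\\
\bottomrule
\end{tabular}
\end{table}

This paper shows that the threshold and the binomial count can be left out. The
contributions are the following.
\begin{itemize}
\item We bound the error of MoM by a moment of one clean block mean, using a
single application of Markov's inequality and no other tail bound.
\item We deduce both theorems of \cite{source} by substitution, with the same
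number of blocks and the same ranges of $\alpha$, $\delta$ and $\gamma$.
\item We determine the exact order of the best constant in these theorems. For
finite variance it is $\eta^{-1}$, whereas \cite{source} gives $\eta^{-3/2}$.
\end{itemize}

Several ingredients come from earlier work. The counting property of the median
is common to all the arguments above. Applying Markov's inequality to a product
of independent factors is the method of Bernstein and Chernoff \cite{chernoff},
and is the first step in the proof of Hoeffding's inequality itself. Factors of
polynomial growth are used by Catoni \cite{catoni} for a different estimator, and
in estimation by betting \cite{betting}. Larsen, Pagh and T\v{e}tek
\cite[Thm.~5]{larsen} bound high moments of an uncontaminated median by a low
moment of one variable, through a union bound and an integral inequality. A
number of blocks of order $\log(1/\delta)+\alpha n$ is used under adversarial
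contamination in \cite{dkp}, with another aggregator in place of the median. What
we add is the direct comparison \eqref{eq:product} between the contaminated
median and a product. The tail bound that results can also be reached, up to a
numerical factor, by the subset route, so the novelty claimed for it lies in the
proof.

Section~\ref{sec:prem} fixes the setting, and Section~\ref{sec:main} proves the
two theorems. Appendices~\ref{app:upper} and~\ref{app:lower} contain a short
proof of the von Bahr--Esseen inequality, which \cite{source} quotes, and the
computation of the best constant. The results of \cite{source} on light-tailed
and symmetric distributions are not considered here.

\medskip\noindent\textbf{Notations.}
We write $\mu_\p$ and $\sigma_\p^2$ for the mean and variance of a distribution
$\p$, and $v_r=\E_{X\sim\p}|X-\mu_\p|^{1+r}$, so that $v_1=\sigma_\p^2$. The
class $\mathcal P_{1+r}$ consists of the distributions with $v_r<\infty$. For
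$\delta\in(0,1)$ we abbreviate $L=\log(2/\delta)$.

\section{Preliminaries}
\label{sec:prem}

We describe in turn the adversary, the benchmark for optimality, and the
estimator.

\subsection{Contamination model}

\begin{definition}
\label{def:contamination}
Let $X_1^*,\ldots,X_n^*$ be i.i.d.\ with distribution $\p$. Real random variables
$X_1,\ldots,X_n$ are \emph{$\alpha$-contaminated} if $X_j\neq X_j^*$ for at most
$\alpha n$ indices $j$.
\end{definition}

The altered indices and their new values may depend on the clean samples
$X_1^*,\ldots,X_n^*$ in any way.

\subsection{Minimax optimal error}

For $r\in(0,1]$, the minimax error in $\mathcal P_{1+r}$ at confidence $1-\delta$
has order
\[
v_r^{\frac1{1+r}}\left((L/n)^{\frac r{1+r}}+\alpha^{\frac r{1+r}}\right),
\]
see \cite{devroye,trimmed,bhatt}. As in \cite{source}, proving that MoM is
optimal means proving an upper bound of this order. None of the proofs below uses
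the minimax lower bounds.

\subsection{Median-of-Means}

Let $1\le k\le n$, and let $I_1,\ldots,I_k$ be disjoint subsets of
$\{1,\ldots,n\}$ of size $m=\floor{n/k}\ge n/(2k)$. The estimator $\mom$ is the
$\ceil{k/2}$-th smallest of the block means
$\widehat\mu_i=\frac1m\sum_{j\in I_i}X_j$. The blocks are either fixed or drawn
independently of the clean samples, and the adversary may know
them.\footnote{In \cite{source}, the retained samples need only be among the
clean ones, in any order, and the blocks are random. This case is covered too.
If uniformly random blocks are drawn after the attack, undoing the adversary's
permutation leaves them uniform and independent of the clean samples, and does
not change the estimate.}
Thus the errors of the clean blocks,
\[
Y_i=\frac1m\sum_{j\in I_i}X_j^*-\mu_\p,\qquad i=1,\ldots,k,
\]
are i.i.d.

\section{Optimality of the MoM estimator from a product inequality}
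\label{sec:main}

All the upper bounds in this paper follow from the next theorem. Its parameter
$\theta$ is the margin by which the fraction of altered blocks stays below one
half.

\begin{theorem}
\label{thm:general}
Consider MoM with $k\le n$ blocks on $\alpha$-contaminated samples, and let
$\theta>0$ satisfy $\alpha n\le(1/2-\theta)k$. If $M=\E|Y_1|^q$ is finite for
some $q>0$, then with probability at least $1-e^{-\theta k}$,
\[
|\mom-\mu_\p|^q\le(e^2-1)\,\frac{M}{\theta}.
\]
\end{theorem}

\begin{proof}
Let $\Delta=|\mom-\mu_\p|$. At least $k/2$ block means are $\ge\mom$ and at least
$k/2$ are $\le\mom$, so at least $k/2$ are at distance $\Delta$ or more from
$\mu_\p$. At most $\alpha n$ of these were altered. Hence $|Y_i|\ge\Delta$ for at
least $\theta k$ indices $i$. If $M=0$, this gives $\Delta=0$ almost surely.
Otherwise it gives
\begin{equation}
\label{eq:product}
\left(1+\frac{\theta\Delta^q}{M}\right)^{\theta k}
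\le\ \prod_{i=1}^k\left(1+\frac{\theta|Y_i|^q}{M}\right),
\end{equation}
because every factor is at least $1$. By independence, the product has mean
$(1+\theta)^k\le e^{\theta k}$. By Markov's inequality, it is at most
$e^{2\theta k}$ with probability at least $1-e^{-\theta k}$, and in that case
$1+\theta\Delta^q/M\le e^2$.
\end{proof}

The product runs over all the clean blocks, including those that the adversary
later alters. For this reason the adversary's choices do not affect the
independence of the factors, and one event serves for all attacks at once. Both
signs of the error are handled together, and $\p$ may have atoms.

\subsection{Finite variance}

From now on the parameters are those of \cite{source}:
\begin{equation}
\label{eq:parameters}
\begin{gathered}
\gamma\in(2,2.5],\qquad \eta=\frac12-\frac1\gamma,\qquad
0\le\alpha\le0.4,\qquad 2e^{-\eta^2n}<\delta<1,\\
k=\max\left\{\ceil*{L/\eta^2},\ \ceil{\gamma\alpha n}\right\}.
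\end{gathered}
\end{equation}
Here $k\le n$, since $L/\eta^2<n$ and $\gamma\alpha\le1$. Also
$\alpha n\le k/\gamma=(1/2-\eta)k$ and $e^{-\eta k}\le e^{-L}\le\delta$. So
Theorem~\ref{thm:general} applies with $\theta=\eta$, and its bound holds with
probability at least $1-\delta$. Finally, $\eta\le0.1$ gives $L/\eta^2>50$, so
rounding up adds at most $0.02L/\eta^2$ to $k$, and
\begin{equation}
\label{eq:k}
\frac kn\le\frac{1.02\,L}{\eta^2n}+\gamma\alpha
\le\frac{1.02}{\eta^2}\left(\frac Ln+\alpha\right).
\end{equation}

\begin{theorem}[{\cite[Thm.~3.2]{source}}]
\label{thm:finite}
Assume \eqref{eq:parameters} and let $\p\in\mathcal P_2$. With probability at
least $1-\delta$,
\[
|\mom-\mu_\p|\le3.62\,\eta^{-3/2}\,\sigma_\p
\left(\sqrt{\frac{\log(2/\delta)}{n}}+\sqrt\alpha\right).
\]
\end{theorem}

\begin{proof}
Take $q=2$ and $\theta=\eta$ in Theorem~\ref{thm:general}. Since
$M=\sigma_\p^2/m\le2\sigma_\p^2k/n$ and $2.04(e^2-1)<13.1$,
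inequality~\eqref{eq:k} gives
$|\mom-\mu_\p|^2\le13.1\,\eta^{-3}\sigma_\p^2\,(L/n+\alpha)$. Now take square
roots.
\end{proof}

The shorter proof loses nothing in the constant. The explicit value obtained in
\cite[App.~A.2]{source} is
$2\sqrt{2+\sqrt2}\,(\eta^{-3/2}+\sqrt{\gamma/\eta})$, which exceeds
$3.69\,\eta^{-3/2}$.

\subsection{Infinite variance}

For $r<1$, only the value of $M$ changes. The formula for the variance of a mean
is replaced by the von Bahr--Esseen inequality \cite{bahr}, in the form
\begin{equation}
\label{eq:moment}
\E|Y_1|^{1+r}\le2^{1-r}v_r\,m^{-r}\le2v_r\,(k/n)^r,\qquad r\in(0,1].
\end{equation}
The first inequality is proved in Lemma~\ref{lem:vbe}, and the second follows
from $m\ge n/(2k)$.

\begin{theorem}[{\cite[Thm.~3.3]{source}}]
\label{thm:infinite}
Assume \eqref{eq:parameters} and let $\p\in\mathcal P_{1+r}$ with $r\in(0,1)$.
With probability at least $1-\delta$,
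\begin{equation}
\label{eq:main}
|\mom-\mu_\p|\le C\,v_r^{\frac1{1+r}}
\left(\left(\frac{\log(2/\delta)}{n}\right)^{\frac r{1+r}}
+\alpha^{\frac r{1+r}}\right),
\end{equation}
where $C=13.1^{\frac1{1+r}}\,\eta^{-\frac{2r+1}{1+r}}$.
\end{theorem}

\begin{proof}
Take $q=1+r$ and $\theta=\eta$ in Theorem~\ref{thm:general}. By \eqref{eq:moment}
and \eqref{eq:k},
\[
|\mom-\mu_\p|^{1+r}\le13.1\,\eta^{-(2r+1)}\,v_r\,(L/n+\alpha)^r .
\]
Take $(1+r)$-th roots and use the subadditivity of $x\mapsto x^{r/(1+r)}$.
\end{proof}

This completes the proof of the main result of \cite{source}.

\subsection{Matching bounds for the constant}

The choice $\theta=\eta$ is wasteful when $k$ is much larger than $\alpha n$.
Using the true margin $\theta=1/2-\alpha n/k$ in Theorem~\ref{thm:general} gives
the best possible dependence on $\gamma$.

\begin{theorem}
\label{thm:sharp}
Fix $r\in(0,1]$ and $\gamma\in(2,2.5]$. Let $C^*$ be the infimum of the constants
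$C$ for which \eqref{eq:main} holds with probability at least $1-\delta$, for all
$n,\alpha,\delta,k$ as in \eqref{eq:parameters}, all $\p\in\mathcal P_{1+r}$ and
all attacks. Then
\[
\tfrac15\,\eta^{-\frac{\max\{1,2r\}}{1+r}}\le C^*\le
32\,\eta^{-\frac{\max\{1,2r\}}{1+r}} .
\]
\end{theorem}

\begin{proof}
The upper bound is proved in Appendix~\ref{app:sharp} and the lower bound in
Appendix~\ref{app:lower}.
\end{proof}

In particular, the best constant for finite variance has order $\eta^{-1}$. For
$r\ge1/2$ the lower bound needs no contamination. For $r<1/2$ it uses an
adversary who knows the blocks.

\section{Conclusion}

The optimality of MoM for heavy-tailed distributions under adversarial
contamination follows from the deterministic inequality \eqref{eq:product} and
one use of Markov's inequality. The adversary enters only through the margin
$\theta$, and the distribution only through one moment of a clean block mean.
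Although the argument uses less than earlier ones, it is accurate enough to give
the exact order of the constant as $\gamma$ approaches $2$.

\appendix

\section{Proofs for Upper Bounds}
\label{app:upper}

\subsection{The moment of a block mean}

The following version of the von Bahr--Esseen inequality and its proof are
standard. They are included to keep the paper self-contained.

\begin{lemma}
\label{lem:vbe}
If $r\in(0,1]$ and $\p\in\mathcal P_{1+r}$, then
$\E|Y_1|^{1+r}\le2^{1-r}v_r\,m^{-r}$.
\end{lemma}

\begin{proof}
The function $\psi(x)=\sgn(x)|x|^r$ satisfies
$|\psi(x)-\psi(y)|\le2^{1-r}|x-y|^r$. This follows from the subadditivity of
$t\mapsto t^r$ when $xy\ge0$, and from its concavity when $xy<0$. Since
$(1+r)\psi$ is the derivative of $|x|^{1+r}$,
\[
|a+b|^{1+r}=|a|^{1+r}+(1+r)\,b\int_0^1\psi(a+tb)\,dt
\le|a|^{1+r}+(1+r)\,\psi(a)\,b+2^{1-r}|b|^{1+r}.
\]
Let $S_j=\sum_{l\le j}(X_l^*-\mu_\p)$, and take $a=S_{j-1}$ and
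$b=X_j^*-\mu_\p$. The term $\psi(a)b$ has mean zero by independence, so
$\E|S_j|^{1+r}\le\E|S_{j-1}|^{1+r}+2^{1-r}v_r$. Therefore
$\E|S_m|^{1+r}\le2^{1-r}mv_r$, and $Y_1$ is distributed as $S_m/m$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:sharp}}
\label{app:sharp}

Let $a=\alpha n/k\in[0,1/2)$ and $\theta=1/2-a\ge\eta$. Then
$e^{-\theta k}\le\delta$ and
\[
\frac1\theta=2+\frac{2a}{\theta}\le2+\frac{2a^r}{\eta}.
\]
By Theorem~\ref{thm:general} and \eqref{eq:moment}, with probability at least
$1-\delta$,
\[
|\mom-\mu_\p|^{1+r}\le4(e^2-1)\,v_r
\left(\Big(\frac kn\Big)^r+\frac{\alpha^r}{\eta}\right).
\]
The first inequality in \eqref{eq:k} and $\gamma\le2.5\le0.25/\eta$ give
$(k/n)^r\le1.02\,\eta^{-2r}(L/n)^r+0.25\,\alpha^r/\eta$. Since $5(e^2-1)<32$,
\[
|\mom-\mu_\p|^{1+r}\le32\,v_r\left(\eta^{-2r}(L/n)^r+\eta^{-1}\alpha^r\right).
\]
Taking $(1+r)$-th roots proves the claim. \qed

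\section{Proofs for Lower Bounds}
\label{app:lower}

Let $C$ be a constant with the property in Theorem~\ref{thm:sharp}. Two examples
with blocks of size one give the lower bound.

First take $\alpha=0$, $\delta=1/2$, $n=\floor{L/\eta^2}+1$, and $\p$ uniform on
$\{-1,1\}$. Then $L/n<\eta^2$, so \eqref{eq:parameters} holds. Moreover $n>50$
and $k\in\{n-1,n\}$, so $m=1$. Thus $|\mom-\mu_\p|=1$ always, while $v_r=1$.
Inequality~\eqref{eq:main} forces $C\ge\eta^{-2r/(1+r)}$.

Next take $\alpha=0.4$, $\delta=1/2$, and $\p$ Bernoulli with mean $2\eta$, so
that $v_r\le\E|X_1^*-\mu_\p|\le4\eta$. For large $n$ we have
$k=\ceil{\gamma\alpha n}>0.8n$, and hence $m=1$. As $n\to\infty$, the fraction of
ones among the $k$ samples in the blocks tends to $2\eta\le0.2$ in probability.
The adversary changes $\floor{\alpha n}$ of the zeros among them into ones, or
all of these zeros if there are fewer. Since $\floor{\alpha n}/k\to1/2-\eta$, the
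fraction of ones after the attack tends to $1/2+\eta$ in probability. So, with
probability tending to one, $\mom=1$ and the error is $1-2\eta\ge0.8$. For large
$n$, the right-hand side of \eqref{eq:main} is at most $C(4\eta)^{1/(1+r)}$. It
follows that $C\ge\frac15\,\eta^{-1/(1+r)}$. \qed

\end{document}
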